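\documentclass{llncs}
\usepackage{amsmath,amssymb,xspace}
\def\mkvc{\textsc{max $k$-vertex cover}\xspace}
\def\opt{\mathrm{opt}}
\def\E{\mathbb{E}}

\title{Maximum $k$-vertex cover in bipartite graphs:
an exact $4^k$ greedy search, and $26/27$-hardness under small-set expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The greedy algorithm for \mkvc repeatedly proposes a vertex that covers the
most uncovered edges. We prove that, in every edge-weighted bipartite graph, it
reaches an \emph{optimal} solution if at most $k-1$ suitably chosen proposals
are skipped, and that $k-1$ is best possible. Trying all choices gives a
deterministic, purely combinatorial exact algorithm running in time
$O(4^kn+m)$; the previous bound was $k^{O(k)}n^{O(1)}$. The underlying theorem
holds for every submodular function and gives time $O((er)^kn+m)$ in
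$r$-colorable graphs. We also prove two limits, both for unweighted bipartite
graphs. There is no kernel of size polynomial in~$k$ unless
$\mathbf{NP}\subseteq\mathbf{coNP}/\mathrm{poly}$. Under the Small Set Expansion
Hypothesis, ratio $26/27$ is \textbf{NP}-hard to achieve.
\end{abstract}

\section{Introduction}

An instance of \mkvc consists of a graph with $n$ vertices and $m$ edges,
possibly with nonnegative edge weights, and an integer $1\le k\le n$. One asks
for $k$ vertices that together touch the largest possible weight of edges. The
problem is \textbf{NP}-hard even in bipartite graphs~\cite{AS14,CMPS}, where
\textsc{min vertex cover} is easy.

The greedy algorithm has ratio $1-1/e$~\cite{HP}, and bipartiteness does not
help it~\cite{BKL}. Linear programming gives $3/4$ in general~\cite{AgS} and
$8/9$ in bipartite graphs~\cite{CMPS}. Bonnet, Escoffier, Paschos and
Stamoulis~\cite{BEPS} asked how far one can go by purely combinatorial means.
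They return the best of several solutions built from vertices of largest
residual degree, and report ratio $0.821$ on the basis of a numerical
optimization. Semidefinite programming gives $0.92$ in all
graphs~\cite{Man,RT}. Unique Games hardness at about $0.929$ is known for
general graphs~\cite{AuS}, but the hard instances are not bipartite.

Solving the problem exactly is $\mathbf{W[1]}$-hard with
parameter~$k$~\cite{GNW}. Amini, Fomin and Saurabh~\cite{AFS} solve it in time
$k^{O(k)}n^{O(1)}$ in bipartite graphs and in graphs of bounded degeneracy;
see~\cite{MPS} for weighted variants. Single-exponential algorithms were later
found for sparse graphs: $(\Delta+1)^kn^{O(1)}$ for maximum
degree~$\Delta$~\cite{BEPT}, and $2^{O(dk)}n^{O(1)}$ for
degeneracy~$d$~\cite{PY}. The latter paper also gives a polynomial compression
for fixed~$d$. Bipartite graphs can be dense, and to our knowledge the bound
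$k^{O(k)}$ had not been improved for them.

\medskip\noindent\textbf{Our Contribution.}
We show that choosing vertices of largest residual degree is enough to find the
optimum, provided that few of the proposed vertices may be \emph{skipped}. A
skipped vertex is never proposed again.

\begin{theorem}\label{t:exact}
In every edge-weighted bipartite graph, some run of the greedy algorithm with at
most $k-1$ skips is optimal, and \mkvc can be solved with $O(4^kn+m)$ arithmetic
operations in polynomial space. More generally, $O((er)^kn+m)$ operations
suffice for any graph given with a number $r\ge1$ such that every vertex set $P$
contains an independent set of size at least $|P|/r$.
\end{theorem}

The second statement covers $r$-colorable graphs, and the coloring need not be
known. For degeneracy $d$ it replaces $2^{O(dk)}$ by $(e(d+1))^k$. Both
statements follow from a property of the greedy algorithm that holds for
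arbitrary submodular functions (Theorem~\ref{t:skip}).

We then show what cannot be done in polynomial time. First, the compression
known for sparse graphs does not extend to bipartite ones.

\begin{theorem}\label{t:kernel}
Unless $\mathbf{NP}\subseteq\mathbf{coNP}/\mathrm{poly}$, the decision version
of \mkvc in unweighted bipartite graphs has no kernel, and no compression, of
size polynomial in~$k$.
\end{theorem}

Second, there is little room above the known approximation ratios, for
combinatorial algorithms or any others.

\begin{theorem}\label{t:hard}
Under the Small Set Expansion Hypothesis, it is \textbf{NP}-hard to approximate
\mkvc in unweighted bipartite graphs within ratio $26/27<0.963$.
\end{theorem}

We know of no earlier explicit inapproximability ratio for bipartite graphs. The
preprint~\cite{Pas} announces a polynomial time approximation scheme for them.
By Theorem~\ref{t:hard}, no such scheme exists unless the hypothesis fails or
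$\mathbf P=\mathbf{NP}$. We do not determine the best polynomial time ratio.

Several ingredients come from earlier work. Searching the runs of a heuristic
that deviate from it a bounded number of times is the limited discrepancy search
of~\cite{HG}. Branching around a greedy choice is used in~\cite{AFS,BEPT}, and a
lexicographically extremal optimum, for a fixed degree order, in~\cite{FLRS}.
Our new step exchanges a whole suffix of the adaptive greedy order, which bounds
the \emph{total} number of skips linearly in~$k$. The reduction for
Theorem~\ref{t:hard} uses randomly permuted tuples of vertices, as
do~\cite{RS,RST,GL}. We analyze it by the martingale method of De, Mossel and
Neeman~\cite{DMN}, which builds on~\cite{MN}.

\section{Preliminaries}\label{s:prelim}

All graphs are simple. We write $B=(V_1,V_2,E)$ for a bipartite graph and
$\opt(B,k)$ for its optimal value.

For a set function $f:2^V\to\mathbb R$, put $f(v\mid S)=f(S\cup\{v\})-f(S)$. The
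function is \emph{submodular} if $f(v\mid S)\ge f(v\mid S')$ whenever
$S\subseteq S'$ and $v\notin S'$. We call $I\subseteq V$ \emph{additive} if
\begin{equation}\label{e:add}
f(S\cup I')=f(S)+\sum_{v\in I'}f(v\mid S)
\qquad\text{for all $S\subseteq V$ and $I'\subseteq I\setminus S$.}
\end{equation}
The weight of the edges covered by $S$ is a submodular function of~$S$. For
this function, $f(v\mid S)$ is the residual weighted degree of $v$, and every
independent set is additive.

Fix an order on $V$ for breaking ties. The \emph{greedy algorithm with skips}
starts with $S=\emptyset$ and repeats the following until $|S|=k$:\\
\textbf{1.}~among the elements not yet examined, examine the first $v$ that
maximizes $f(v\mid S)$;\\
\textbf{2.}~either \emph{take} $v$, adding it to $S$, or \emph{skip} it.

Every $k$-set $O$ is produced by exactly one run, the one that takes $v$ if and
only if $v\in O$. The \emph{word} of $O$ lists the decisions of this run, with
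$1$ for take and $0$ for skip. Each word has $k$ ones and ends with a one, so no
word is a proper prefix of another. We compare words lexicographically, with
$1>0$.

\section{Some easy results}

\subsection{Greedy may need $k-1$ skips}

Let $k\ge2$. Take a complete bipartite graph with $k$ left vertices, $k-1$ right
vertices and edges of weight~$2$. Using edges of weight~$1$, attach two leaves
to each left vertex and one leaf to each right vertex. The left and right
weighted degrees are then $2k$ and $2k+1$.

A solution with $i$ left vertices, $j$ right vertices and $k-i-j$ leaves has
value at most
\[
2k(i+j)+j-2ij+(k-i-j).
\]
If $i+j=k$ and $j\ge1$, then $i\ge1$ and this is less than $2k^2$. If $i+j<k$,
it is at most $2k^2-k$. So the left side, of value $2k^2$, is the only optimum.
Its run begins by skipping all $k-1$ right vertices.

\subsection{Fractional solutions and edge weights}

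The next two lemmas are used only for the lower bounds. The first is the
pipage argument of~\cite{AgS}.

\begin{lemma}\label{l:pipage}
Let $\Psi(x)=\sum_va_vx_v-\sum_{u\ne v}c_{uv}x_ux_v$ with all $c_{uv}\ge0$, and
let $k\le|V|$ be a positive integer. On $\{x\in[0,1]^V:\sum_vx_v=k\}$, the
function $\Psi$ attains its maximum at a $0/1$ vector.
\end{lemma}
\begin{proof}
A fractional point has two fractional coordinates $u,v$. The function is convex
along the line that increases $x_u$ and decreases $x_v$ at the same rate. One
end of the feasible segment is therefore at least as good, and it has fewer
fractional coordinates.\qed
\end{proof}

\begin{lemma}\label{l:unweight}
Let $B$ be bipartite, with positive integer weights of total~$W$, and let
$\varepsilon>0$. In time polynomial in $n$, $W$ and $1/\varepsilon$, one can
construct an unweighted bipartite graph $B'$ and integers $k',Z$ such that
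$|\opt(B',k')/Z-\opt(B,k)|\le\varepsilon W$.
\end{lemma}
\begin{proof}
Let $q$ be the least prime that is at least $\max\{W,\varepsilon^{-2}\}$.
Replace each vertex by a copy of $\mathbb F_q^2$, and put $k'=kq^2$ and $Z=q^3$.
For an edge $uv$ of weight $w$, join $(a_1,a_2)$ in the copy of $u$ to
$(b_1,b_2)$ in the copy of $v$ when $a_1b_1+a_2+b_2\in\{0,\dots,w-1\}$.

Each of these $w$ values defines a $q$-regular bipartite graph. In it, two
distinct vertices on one side have one common neighbor if their first
coordinates differ, and none otherwise. Hence the second singular value of its
biadjacency matrix is at most~$\sqrt q$.

Suppose that a solution contains a fraction $x_v$ of the copy of each $v$. By
the expander mixing lemma, it covers
$wZ(x_u+x_v-x_ux_v\pm q^{-1/2})$ of the edges that replace~$uv$. Summing and
applying Lemma~\ref{l:pipage} gives the upper bound on $\opt(B',k')$. Taking
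whole copies gives the lower bound.\qed
\end{proof}

\section{An exact $4^k$ algorithm for the bipartite max $k$-vertex cover}

\subsection{The skip theorem}

\begin{theorem}\label{t:skip}
Let $f:2^V\to\mathbb R$ be submodular and let $1\le k\le|V|$. Among the $k$-sets
that maximize $f$, let $O$ have the greatest word, and let $P$ be the set of
elements examined in its run. Then every additive subset of $P$ that contains a
skipped element has size at most $k-1$.
\end{theorem}
\begin{proof}
Let $v_1,\dots,v_\ell$ be the elements of $P$ in the order of examination. Put
$S_i=O\cap\{v_1,\dots,v_i\}$ and $d_i=f(v_i\mid S_{i-1})$. Submodularity and the
greedy rule give $d_{i+1}\le f(v_{i+1}\mid S_{i-1})\le d_i$, so
\begin{equation}\label{e:mono}
d_1\ge d_2\ge\dots\ge d_\ell .
\end{equation}
Suppose that $I\subseteq P$ is additive, $I\not\subseteq O$ and $|I|\ge k$. We
find a position from which $I$ never falls behind $O$, and complete the solution
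from there with elements of~$I$.

For $1\le j\le\ell+1$, define
\[
D(j)=|I\cap\{v_j,\dots,v_\ell\}|-|O\cap\{v_j,\dots,v_\ell\}| .
\]
Then $D(1)\ge0=D(\ell+1)$. Call $j$ \emph{marked} if $v_j\in I\setminus O$. At
an unmarked position we have $D(j)\le D(j+1)$. Choose a marked position $t$ with
$D(t)$ as large as possible. At the first marked position $D$ is at least
$D(1)$, so $D(t)\ge0$. For any $j$, the value $D(j)$ is at most the value at the
first marked position $j'\ge j$, or at most $0$ if there is no such position.
Thus $D(t)\ge D(j)$ for all~$j$. In other words,
\begin{equation}\label{e:ahead}
|I\cap\{v_t,\dots,v_j\}|\ge|O\cap\{v_t,\dots,v_j\}|
\qquad(t\le j\le\ell).
\end{equation}

Let $o_1<\dots<o_q$ be the positions of the elements of $O$ from $t$ onwards. We
have $q\ge1$, because $v_\ell\in O$. By~(\ref{e:ahead}), the set $I$ has at
least $q$ positions from $t$ onwards. Its first $q$ such positions
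$t=i_1<\dots<i_q$ satisfy $i_a\le o_a$ for every~$a$.

The set $O'=S_{t-1}\cup\{v_{i_1},\dots,v_{i_q}\}$ has $k$ elements. Using
(\ref{e:add}), submodularity and~(\ref{e:mono}), in this order, we get
\begin{align*}
f(O')&=f(S_{t-1})+\sum_{a=1}^qf(v_{i_a}\mid S_{t-1})\\
&\ge f(S_{t-1})+\sum_{a=1}^qd_{i_a}
\ \ge\ f(S_{t-1})+\sum_{a=1}^qd_{o_a}=f(O).
\end{align*}
So $O'$ is optimal. Its run agrees with that of $O$ for $t-1$ steps and then
takes $v_t$, which the run of $O$ skips. Its word is therefore greater, a
contradiction.\qed
\end{proof}

\begin{corollary}\label{c:skips}
Let $f$ be submodular.
\begin{enumerate}
\item If $V$ can be partitioned into $r$ additive sets, some run with at most
$(r-1)(k-1)$ skips is optimal.
\item If every $P\subseteq V$ has an additive subset of size at least $|P|/r$,
some run with at most $\lfloor rk\rfloor-k$ skips is optimal.
\end{enumerate}
\end{corollary}
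\begin{proof}
Take $O$ and $P$ from Theorem~\ref{t:skip}. Every additive subset of $P$ other
than $O$ has at most $k-1$ elements. This gives $|P|\le k+(r-1)(k-1)$ in the
first case and $|P|\le rk$ in the second. The number of skips is $|P|-k$.\qed
\end{proof}

\subsection{The algorithm}

Given $s\le n-k$, the algorithm \texttt{SKIP\_SEARCH}$(s)$ explores, depth
first, all runs with at most $s$ skips, and returns the best solution found.

\medskip\noindent\emph{Proof of Theorem~\ref{t:exact}.}
The search makes one examination for each string with $a\le k-1$ ones and
$b\le s$ zeros. The number of such strings is
\[
\sum_{a=0}^{k-1}\sum_{b=0}^{s}\binom{a+b}{a}=\binom{k+s+1}{k}-1 .
\]
The weighted degrees are computed once, with $O(n+m)$ operations. An examination
then costs $O(n)$: we find the best unexamined vertex, update the residual
degrees of its neighbors if it is taken, and undo the update when backtracking.
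Only the current branch is stored.

For bipartite graphs, use $s=\min\{k-1,n-k\}$. The result is optimal by
Corollary~\ref{c:skips}(1), and there are fewer than $\binom{2k}{k}\le4^k$
examinations. For the general statement, use
$s=\min\{\lfloor rk\rfloor,n\}-k$ and Corollary~\ref{c:skips}(2). The number of
examinations is at most $(e(rk+1)/k)^k\le e(er)^k$.\qed

\medskip
Theorem~\ref{t:skip} does not require $f$ to be monotone. The same running times
therefore hold for \textsc{max $(k,n-k)$-cut}, since independent sets are also
additive for the cut function. Corollary~\ref{c:skips} also solves weighted
maximum $k$-coverage, in time $(er)^k$ times a polynomial, when the sets can be
divided into $r$ families of pairwise disjoint sets. An example is covering the
most points of a finite subset of $\mathbb R^r$ by $k$ axis-parallel lines.

\section{A kernel lower bound}

We prove Theorem~\ref{t:kernel} by cross-composition from \textsc{clique}. By
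the theorem of Bodlaender, Jansen and Kratsch~\cite{BJK}, it suffices to do the
following in polynomial time. We are given graphs $G_i$, $i\in\{0,1\}^\tau$, on
a common vertex set $[N]$, and an integer~$q$. We must produce an instance, with
$k$ polynomial in $N+\tau$, that is positive if and only if some $G_i$ has a
$q$-clique. We may assume $\tau\ge1$ and $4\le q\le N$. The construction combines
the standard encoding of cliques as violations of Hall's condition with
identifiers in the manner of~\cite{DLS}.

Define a bipartite graph $H$ as follows. Its right side $U$ consists of $[N]$
and of disjoint blocks $U_{j,0},U_{j,1}$, $j\in[\tau]$, each of size~$q^2$. Put
$\mathrm{id}(i)=\bigcup_jU_{j,i_j}$, $h=\tau q^2+q$ and $\kappa=|U|+1$. For each
$i$, the left side contains:
\begin{itemize}
\item one vertex with neighborhood $\mathrm{id}(i)\cup\{x,y\}$ for each edge
$xy$ of $G_i$;
\item $h+1-\binom q2$ filler vertices with neighborhood $\mathrm{id}(i)$.
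\end{itemize}

\begin{claim}
Some $G_i$ has a $q$-clique if and only if $H$ has an independent $\kappa$-set
with at least $|U|-h$ vertices in~$U$.
\end{claim}
\begin{proof}
Given a $q$-clique of $G_i$, take the vertices of its edges and all fillers
of~$i$. These are $h+1$ vertices with $h$ neighbors. Add the other $|U|-h$
vertices of~$U$.

Conversely, let $A$ be the left part of such an independent set, and let
$\Gamma(A)$ be its neighborhood. Then $|\Gamma(A)|\le h$ and
$|A|\ge|\Gamma(A)|+1$. Two different identifiers together contain at least
$(\tau+1)q^2>h$ vertices, so all of $A$ comes from one~$G_i$. Write
$\Gamma(A)=\mathrm{id}(i)\cup X$ with $X\subseteq[N]$. Then $|X|\le q$, and the
lower bound on $|A|$ gives
\[
|E(G_i[X])|-|X|\ge\binom q2-q .
\]
Since $q\ge4$, we have $\binom x2-x<\binom q2-q$ for $0\le x<q$. So $X$ is a
$q$-clique.\qed
\end{proof}

To obtain $B$, replace each vertex of $H$ by $\kappa$ twins and each edge by a
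complete bipartite graph. Let $\Delta=\kappa|V(H)|$. Attach leaves until the
twins of left vertices have degree $\Delta$ and those of right vertices have
degree $\Delta+1$. Put $k=\kappa^2$.

Some optimal solution contains no leaf: a chosen leaf can be replaced by its
neighbor or, if that is already chosen, by any unchosen twin. If a solution
without leaves contains a fraction $x_v$ of the twins of each $v$, then
$\sum_vx_v=\kappa$ and its value is
\[
k\Delta+\kappa\Big(\sum_{u\in U}x_u-\kappa\sum_{uv\in E(H)}x_ux_v\Big).
\]
By Lemma~\ref{l:pipage}, the maximum is attained at the indicator vector of a
$\kappa$-set. The bracket is negative unless this set is independent. As
$|U|\ge h$, the claim shows that $\opt(B,k)\ge k\Delta+\kappa(|U|-h)$ if and
only if some $G_i$ has a $q$-clique. Finally, $k=(N+2\tau q^2+1)^2$ is polynomial
in $N+\tau$. This proves Theorem~\ref{t:kernel}.

\section{Hardness of ratio $26/27$ under small-set expansion}

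Let $G$ be a regular graph with vertex set $\Omega$, and put $\nu=|\Omega|$. Let
$\mu$ be the uniform measure on $\Omega$ and $T$ the random walk operator
of~$G$. For $X,Y\subseteq\Omega$, write $e(X,Y)=\E[1_X\cdot T1_Y]$.

The \emph{Small Set Expansion Hypothesis}~\cite{RS} states that, for every
$\eta>0$, there is $\delta>0$ for which it is \textbf{NP}-hard to distinguish
the following cases, where $\delta\nu$ is an integer:
\begin{description}
\item[Yes:] some $S$ with $\mu(S)=\delta$ has
$e(S,\Omega\setminus S)\le\eta\delta$;
\item[No:] every $S$ with $\mu(S)=\delta$ has $e(S,S)\le\eta\delta$.
\end{description}
We may assume $\delta\nu\ge2$. A random set $S$ of measure $\delta$ then has
$\E\,e(S,S)\ge\delta^2/2$. So we may also assume $\delta\le2\eta$, since
otherwise there are no No instances.

\subsection{Description of the reduction}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution
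function. We use the constants
\[
\rho=\sqrt{2/3},\quad p=2^{-2/3},\quad \alpha_0=\Phi^{-1}(p),\quad
b=2\Phi(-\sqrt2\,\alpha_0)-\Phi(-\sqrt3\,\alpha_0)>0 .
\]
Fix a small $\varepsilon>0$. The value $\eta\le\varepsilon$ will be chosen as a
function of $\varepsilon$ alone. All constants hidden in $O(\cdot)$ below are
absolute. Put
\[
L=\Big\lceil\frac{\ln2}{3\delta}\Big\rceil,\qquad
N'=\lceil\varepsilon L\rceil,\qquad N=L-N'.
\]
Then $(1-\delta)^L=2^{-1/3}+O(\delta)$, $L\le1/\delta$ and
$1/N'\le5\delta/\varepsilon$.

The \emph{core} of our instance has sides $V_1=\Omega^{2L}\times[\nu^L]$ and
$V_2=\Omega^{3L}\times[2]$. Thus a vertex is a tuple together with a copy index,
and $|V_2|=2|V_1|$. The weight of a core edge is the probability that the
following experiment produces it.
\begin{enumerate}
\item Choose independent uniform \emph{centers} $z_{i,j}\in\Omega$, for
$i\in[N]$ and $j\in[3]$. The three centers with first index $i$ form
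\emph{block}~$i$.
\item Form a left tuple from the $z_{i,j}$ with $j\le2$ and $2N'$ fresh uniform
centers. Form a right tuple from all the $z_{i,j}$ and $3N'$ other fresh uniform
centers.
\item Move every entry of each tuple by an independent step of the walk on~$G$.
\item Independently for the two tuples, apply a uniform permutation of the
entries and append a uniform copy index.
\end{enumerate}
The core edges have total weight~$1$. Attach one leaf to each vertex of $V_2$ by
an edge of weight $\tilde b/|V_2|$, where $\tilde b>0$ is a fixed rational within
$\varepsilon$ of~$b$. Call the resulting bipartite graph $B$, and put
\begin{equation}\label{e:k}
k=(1-\delta)^{2L}|V_1|+\big(1-(1-\delta)^{3L}\big)|V_2|
 =(p+1+O(\varepsilon))\,|V_1| .
\end{equation}
This is an integer. Since $L$ is a constant, $B$ can be built in polynomial time,
and its weights have a common denominator of polynomial magnitude.

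\subsection{The Yes case}

\begin{lemma}\label{l:yes}
In the Yes case, $\opt(B,k)\ge1+b/2-O(\varepsilon)$.
\end{lemma}
\begin{proof}
Choose the vertices of $V_1$ with no entry in $S$ and the vertices of $V_2$ with
some entry in~$S$. There are exactly $k$ of them. They cover leaf edges of
weight $b/2-O(\varepsilon)$.

If a core edge is uncovered, its left end has an entry in $S$ and its right end
has none. The fresh left centers produce an entry in $S$ with probability at
most $2N'\delta$. For a shared center, the probability that the left step ends
in $S$ and the right step ends outside $S$ is at most $2\eta\delta$, because
either the left step enters $S$ or the right step leaves it. So the uncovered
core weight is at most $2N'\delta+4N\eta\delta=O(\varepsilon)$.\qed
\end{proof}

\subsection{The No case}

We first show that, in the No case, one step of the walk flattens every bounded
function of small norm.

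\begin{lemma}\label{l:flat}
In the No case, let $K\ge1$ and let $h:\Omega\to[-1,1]$ satisfy
$\E h^2\le K\delta$. Then $\E|Th|^3\le513K^2\eta^{1/6}\delta$.
\end{lemma}
\begin{proof}
For $M\ge1$, a set of measure at most $M\delta$ splits into at most $4M$ parts
of size at most $\lfloor\delta\nu/2\rfloor$. Any two such parts lie in a common
set of measure~$\delta$. Hence $e(X,Y)\le16M^2\eta\delta$ whenever
$\mu(X),\mu(Y)\le M\delta$.

Put $\theta=\eta^{1/6}$, $X=\{|Th|>\theta\}$ and $Y=\{|h|>\theta/2\}$. Since
$\E(Th)^2\le\E h^2$, both sets have measure at most $M\delta$ with
$M=4K/\theta^2$. From $|h|\le\theta/2+1_Y$ we get $T1_Y\ge\theta/2$ on~$X$. So
\[
\mu(X)\le\frac2\theta\,e(X,Y)\le512K^2\theta\delta .
\]
Finally, $\E|Th|^3\le\theta\,\E(Th)^2+\mu(X)$.\qed
\end{proof}

Let $Z_1,Z_2$ be jointly normal standard variables with correlation $\rho$ and
joint density~$\psi$. For $x,y\in[0,1]$, put $\alpha=\Phi^{-1}(x)$,
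$\beta=\Phi^{-1}(y)$ and
\[
J(x,y)=\Pr[Z_1\le\alpha,\ Z_2\le\beta].
\]
The function $J$ is $1$-Lipschitz in each argument and smooth on $(0,1)^2$.
Since $\rho\ge0$, it satisfies $J(x,y)\ge xy$. Differentiation gives
\begin{gather}
J_x=\Phi(\sqrt3\,\beta-\sqrt2\,\alpha),\qquad
J_y=\Phi(\sqrt3\,\alpha-\sqrt2\,\beta),\label{e:first}\\
J_{xx}=-\frac{\rho\psi}{\varphi(\alpha)^2},\qquad
J_{xy}=\frac{\psi}{\varphi(\alpha)\varphi(\beta)},\qquad
J_{yy}=-\frac{\rho\psi}{\varphi(\beta)^2},\label{e:second}
\end{gather}
where $\psi$ is evaluated at $(\alpha,\beta)$.

\begin{lemma}\label{l:gauss}
If $\eta$ is small enough in terms of $\varepsilon$, the following holds in the
No case. Let $A_1\subseteq V_1$ and $A_2\subseteq V_2$ have densities $x$
and~$y$. Then the edges between $A_1$ and $A_2$ have weight at most
$J(x,y)+O(\varepsilon)$.
\end{lemma}
\begin{proof}
For a tuple $u$, let $g_1(u)$, respectively $g_2(u)$, be the probability that
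step~4 sends it into $A_1$, respectively~$A_2$. These functions are symmetric
in the entries of $u$ and have means $x$ and~$y$. Replace each $g_j$ by
$\varepsilon+(1-2\varepsilon)g_j$. This changes all relevant quantities by
$O(\varepsilon)$, so we may assume that the values lie in
$[\varepsilon,1-\varepsilon]$.

Let $F_i$ and $H_i$ be the expected values of $g_1$ and $g_2$ on the tuples
obtained in step~3, given the first $i$ blocks. These are martingales with
$F_0=x$ and $H_0=y$. Given all $N$ blocks, the two tuples are independent. So
the weight to be bounded is
\begin{equation}\label{e:end}
\E[F_NH_N]\le\E\,J(F_N,H_N).
\end{equation}
Fix the first $i-1$ blocks and consider the increments $\xi=F_i-F_{i-1}$ and
$\zeta=H_i-H_{i-1}$. Both have mean zero. We bound their correlation and their
third moments.

\smallskip\emph{Correlation.}
The increment $\xi$ depends only on $z_{i,1},z_{i,2}$, while $\zeta$ is a
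symmetric function of $z_{i,1},z_{i,2},z_{i,3}$. In the orthogonal (Hoeffding)
decomposition of $\zeta$, let $c_j$ be the squared norm of a component on $j$
variables. As in~\cite{DKS},
\[
\big\|\E[\zeta\mid z_{i,1},z_{i,2}]\big\|_2^2=2c_1+c_2
\le\tfrac23(3c_1+3c_2+c_3)=\rho^2\|\zeta\|_2^2 .
\]
Hence $\E[\xi\zeta]\le\rho\|\xi\|_2\|\zeta\|_2$. By~(\ref{e:second}), at the
point $(F_{i-1},H_{i-1})$ we have
\begin{equation}\label{e:neg}
J_{xx}\E\xi^2+2J_{xy}\E[\xi\zeta]+J_{yy}\E\zeta^2
\le-\rho\psi\Big(\frac{\|\xi\|_2}{\varphi(\alpha)}
-\frac{\|\zeta\|_2}{\varphi(\beta)}\Big)^2\le0 .
\end{equation}

\smallskip\emph{Third moments.}
Reveal the centers of block $i$ one at a time. This splits $\xi$ into two
increments and $\zeta$ into three. Consider one of them, with all earlier
centers fixed. Average the corresponding $g_j$ over the steps taken from those
centers. The result is a symmetric $[0,1]$-valued function $g'$ of the remaining
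entries. These entries are independent and uniform, and there are at least $N'$
of them. Put
\[
h(v)=\E[g'\mid\text{the next entry is }v]-\E g' .
\]
The increment equals $(Th)(z)$, where $z$ is the center being revealed. The
copies of $h$ in the different entries are orthogonal components of $g'$, so
$N'\,\E h^2\le\operatorname{Var}g'\le1$. Lemma~\ref{l:flat} therefore applies
with $K=5/\varepsilon$, whatever the earlier centers are. By Minkowski's
inequality,
\begin{equation}\label{e:third}
\E|\xi|^3+\E|\zeta|^3\le(2^3+3^3)\cdot513K^2\eta^{1/6}\delta .
\end{equation}

\smallskip
The third derivatives of $J$ are bounded on $[\varepsilon,1-\varepsilon]^2$.
Taylor's formula, together with (\ref{e:neg}) and~(\ref{e:third}), gives
\[
\E\,J(F_i,H_i)\le\E\,J(F_{i-1},H_{i-1})+C_\varepsilon\eta^{1/6}\delta ,
\]
where $C_\varepsilon$ depends only on~$\varepsilon$. Choose $\eta$ so that
$C_\varepsilon\eta^{1/6}\le\varepsilon$. Summing over the $N\le1/\delta$ blocks
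and using~(\ref{e:end}) proves the lemma.\qed
\end{proof}

\begin{lemma}\label{l:no}
Let $\Lambda=\frac12-J(p,\frac12)$, and take $\eta$ as in Lemma~\ref{l:gauss}.
In the No case, $\opt(B,k)\le1+b/2-\Lambda+O(\varepsilon)$.
\end{lemma}
\begin{proof}
As before, some optimal solution contains no leaf. Let $x$ be the fraction of
$V_1$ that it contains, and $y$ the fraction of $V_2$ that it does \emph{not}
contain. By~(\ref{e:k}), $y=y(x)+O(\varepsilon)$, where $y(x)=(x+1-p)/2$.

The chosen vertices of $V_2$ cover weight $(1+\tilde b)(1-y)$. Every other
covered edge joins a chosen vertex of $V_1$ to an unchosen vertex of~$V_2$. By
Lemma~\ref{l:gauss}, the solution has value at most $R(x)+O(\varepsilon)$, where
\[
R(x)=(1+b)(1-y(x))+J(x,y(x)).
\]
We have $y(p)=1/2$ and $R(p)=1+b/2-\Lambda$. By~(\ref{e:first}) and the choice
of $b$,
\[
R'(p)=\Phi(-\sqrt2\,\alpha_0)+\tfrac12\big(\Phi(\sqrt3\,\alpha_0)-1-b\big)=0 .
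\]
It remains to show that $R$ is concave on $[0,1]$.

Let $\gamma(x)=\varphi(\Phi^{-1}(x))$ and $\lambda=\gamma(x)/(2\gamma(y(x)))$.
By~(\ref{e:second}),
\[
R''(x)=\frac{\psi}{\gamma(x)^2}\big(2\lambda-\rho(1+\lambda^2)\big).
\]
The function $\gamma$ is concave, since $\gamma''=-1/\gamma$, and it is at most
$\varphi(0)$. From $\Phi(0.33)<0.6294<p<0.63<\Phi(1/3)$ we get
\begin{equation}\label{e:alpha}
0.33<\alpha_0<1/3 .
\end{equation}
Thus $\gamma(1-p)=\varphi(0)e^{-\alpha_0^2/2}\ge\frac{17}{18}\varphi(0)$, and
\[
2\gamma(y(x))\ge\gamma(x)+\gamma(1-p)\ge\tfrac{35}{18}\gamma(x).
\]
So $\lambda\le18/35$. Then $2\lambda/(1+\lambda^2)\le1260/1549<0.814<\rho$,
which gives $R''<0$.\qed
\end{proof}

\subsection{The resulting ratio}

By~(\ref{e:alpha}),
\[
b\le2\Phi(-0.4666)-\Phi(-0.5774)<2\cdot0.3205-0.2817<0.36 .
\]
For $\Lambda=\Pr[Z_1>\alpha_0,\ Z_2\le0]$, we use
$\Pr[Z_1>0,\ Z_2\le0]=\arccos(\rho)/(2\pi)$. Conditioning on $Z_1$ gives
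\[
\Lambda=\frac{\arccos\rho}{2\pi}-\frac{p-1/2}{2}
+\int_0^{\alpha_0}\varphi(u)\Big(\Phi(\sqrt2\,u)-\frac12\Big)\,du .
\]
We have $\varphi(u)\ge(1-u^2/2)/\sqrt{2\pi}$ and
$\Phi(\sqrt2\,u)-\frac12\ge(u-u^3/3)/\sqrt\pi$. So the integrand is at least
$(u-5u^3/6)/(\pi\sqrt2)$ on the range of integration. Integrating up to $0.33$
yields
\[
\Lambda>0.09795-0.06499+0.01169>0.0446 .
\]
Therefore
\[
\frac{1+b/2-\Lambda}{1+b/2}<1-\frac{0.0446}{1.18}<0.9623<\frac{26}{27}.
\]

The total weight of $B$ is less than~$2$. After clearing denominators,
Lemma~\ref{l:unweight} turns $B$ into an unweighted bipartite graph and preserves
the bounds of Lemmas~\ref{l:yes} and~\ref{l:no}, up to scaling and an error
$O(\varepsilon)$. For a small enough $\varepsilon$, an algorithm with ratio
$26/27$ would then distinguish the Yes case from the No case. This proves
Theorem~\ref{t:hard}.

\end{document}
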